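# Weak-noise limits on the sharpness of spike train statistics for musical accords

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two noisy integrate-and-fire sensors, driven by tones with frequency ratio $m/n\in(1,2]$, feed one interneuron. Ushakov, Dubkov and Spagnolo found that its interspike interval distribution is sharp for small $m$ and blurred for large $m$. We locate the boundary and determine how far it can be moved. The noise intensity $D$ tends to zero, and the relaxation rate of the sensors grows logarithmically so that they recover within one period. The following orders hold up to logarithmic factors. For the original sensors, driven just below threshold, the boundary is $m\sim D^{-1/4}$, with an explicit crossover law for generic interneuron parameters. Beyond it, no time-invariant readout of these sensors with bounded memory and bounded spike counts can lock to the accord. If the reset level of the subthreshold sensors may be raised, the optimum for such readouts is $D^{-3/8}$, attained by a two-spike decoder. With access to the input currents the optimum is $D^{-1/2}$. The original three-neuron circuit reaches this last order when its inputs are raised slightly above threshold.

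## I. Introduction

Noise lets a neuron respond to a periodic signal that is too weak to excite it. The same noise displaces the spikes. When two tones are heard together, this displacement decides how much of the arithmetic relation between their frequencies remains in the spike train.

Ushakov, Dubkov and Spagnolo [1] studied this question for two subthreshold sensors and one interneuron. For an accord $m/n$, the peaks of the interneuron's interspike interval distribution (ISID) are spaced by $T_{\min}=T_2/m$, where $T_2$ is the period of the lower tone. Their simulations and approximate theory gave sharp distributions for consonant accords and blurred ones for dissonant accords. They later measured the regularity of the output by an entropy [2]. We ask how large $m$ can be before the peaks are lost, and how much a better circuit could gain at the same noise.

The single driven neuron has been treated by a Markov chain of firing phases [3], by escape rates [4], and by first passage to a dynamic threshold [5]. The closest rigorous result is that of Baxendale and Mayberry [6]. They prove a local Gaussian limit for the spike time, on the scale $\sqrt D$, when the noiseless potential crosses the threshold transversally. The sensors of [1] do not meet this condition, because their noiseless potential only approaches the threshold at its crest. Tangency is known to produce square-root singularities in impact dynamics [7] and fourth-root rates in the estimation of level crossings [8]. We need a total-variation form of this effect, and we need to follow it through the interneuron.

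Let $\sigma$ be the standard deviation of a sensor's membrane noise and $\nu$ its relaxation rate. In the weak-noise regime of Sec. III A, we show that the ISID blurs at $m\asymp\sigma^{-1/2}$. We then allow arbitrary time-invariant readouts with bounded memory and spike counts, and prove matching upper and lower bounds on the values of $m$ for which they can lock to the accord.

| Data available to the readout | Critical order of $m$ | If $\nu\asymp\ln(1/\sigma)$ |
|---|---|---|
| Spikes of subthreshold sensors reset to $0$ | $\sigma^{-1/2}$ | $D^{-1/4+o(1)}$ |
| Spikes of subthreshold sensors, best reset in $[0,1)$ | $\sigma^{-3/4}\nu^{-1/2}$ | $D^{-3/8+o(1)}$ |
| Noisy input currents | $\sigma^{-1}\nu^{1/2}$ | $D^{-1/2+o(1)}$ |

To our knowledge these boundaries have not been determined before. We describe the model, analyse the sensors and then the interneuron, and turn to the possible improvements. We finish with the consequences for two classical hypotheses of consonance.

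## II. Model

The system of [1] is

$$
\begin{aligned}
dv_i&=-\nu v_i\,dt+dI_i,\qquad dI_i=A_i\cos\Omega_it\,dt+\sqrt D\,dW_i\quad(i=1,2),\\
dv&=-\mu v\,dt+k_1\,dN_1+k_2\,dN_2+\sqrt D\,dW .
\end{aligned}\tag{1}
$$

The Wiener processes are independent, $I_i$ are the input currents, and $N_i$ counts the spikes of sensor $i$. A neuron fires on reaching the threshold $1$. A sensor is then reset to $1-g$, with $0<g\le1$. In [1], $g=1$.

The interneuron is reset to $-1$. For a time $T_{ref}>0$ it then ignores its inputs and cannot fire, while leak and noise continue to act. It starts with a reset at $t=0$. An output spike is *spontaneous* if it does not coincide with an input spike.

We fix $\Omega_2$ and take $\Omega_1/\Omega_2=m/n\in(1,2]$ in lowest terms. Put

$$
T_i=2\pi/\Omega_i,\qquad T_{\min}=T_2/m=T_1/n,\qquad \omega=2\pi/T_{\min}=n\Omega_1=m\Omega_2 .
$$

The *rate* of a class of spikes is its expected number in $[0,t]$, divided by $t$. The ISID $\rho_t$ is the expected histogram of the output intervals completed by time $t$, normalized to mass one. The limit $t\to\infty$ always precedes the weak-noise limit. Lower bounds refer to $\liminf_t$ and error bounds to $\limsup_t$.

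A spike train is **locked** if its rate stays bounded below and there are times $c_1',c_2'$, possibly depending on the parameters, with the following property. For every $\eta>0$, the spikes farther than $\eta T_{\min}$ from $\{c_1',c_2'\}+T_{\min}\mathbb Z$ have vanishing rate. The ISID of a locked train is **sharp**: it concentrates within $o(T_{\min})$ of $\{0,\pm(c_1'-c_2')\}+T_{\min}\mathbb Z$.

The ISID is **blurred** if

$$
V_\ell:=\int e^{\mathrm i\ell\omega\tau}\rho_t(d\tau)\longrightarrow0\qquad\text{for every integer }\ell\ne0 .
$$

The intervals then become uniformly distributed modulo $T_{\min}$, although coarser peaks may remain.

## III. Theoretical study

### A. Solutions and presuppositions

Without resets, the potential of a sensor in the steady regime is

$$
X_i=x_i+\sigma U_i,\qquad x_i(t)=a_i\cos\Omega_i(t-c_i),
$$

$$
\sigma^2=\frac D{2\nu},\qquad a_i=\frac{A_i}{\sqrt{\nu^2+\Omega_i^2}},\qquad c_i=\frac{\arctan(\Omega_i/\nu)}{\Omega_i}.
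$$

Here $U_i$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-\nu|t|}$. We start the sensor at $v_i(0)=\min\{X_i(0),0\}$ and make three presuppositions.

1. The noise is weak, and the sensors recover within one period:
$$
\sigma\to0,\qquad \nu^2\sigma\to0,\qquad e^{-\nu T_1}/\sigma\to0. \tag{2}
$$
The last condition is our form of the requirement in [1] that a sensor can fire in successive periods. It forces $\nu\to\infty$. An admissible choice is $\nu=C\ln(1/\sigma)$ with $C>2/T_2$.

2. The parameters $\mu>0$, $T_{ref}$, $k_1$, $k_2$ are fixed, with $0<k_i<1<k_1+k_2$ as in [1].

3. A sensor called *subthreshold* has $a_i=1-\alpha_i\sigma$ with fixed $\alpha_i>0$. This is the scale on which noise makes it fire in a positive fraction of the periods.

The integers $m,n$ may depend on $\sigma$. We omit the index $i$ when treating one sensor. A *cycle* is the interval between two successive minima of $x$. In a cycle with crest at time $c$ we use

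$$
u=\Omega(t-c)/\sqrt\sigma,\qquad \lambda=\nu\sqrt\sigma/\Omega\to0 .
$$

The *window* of the cycle is $|u|\le K$, where $K\ge3$ is a fixed integer. Estimates are uniform over all cycles after the first two. We write $O_P,o_P$ for orders in probability, $Z$ for a standard normal variable, and $\varphi$ for its density.

We use the following standard facts [9].

* On an interval of length at most $1/\nu$, $\mathbb E\sup U^2\le C$. On a window, the oscillation of $U$ is $O_P(\sqrt\lambda)$.
* For $h_0>z$, the first passage of $z+\kappa W(s)$ to the line $h_0+h_1s$ has density
$$
\frac{h_0-z}{\kappa s^{3/2}}\,\varphi\Big(\frac{h_0+h_1s-z}{\kappa\sqrt s}\Big).\tag{3}
$$
* By the Cameron–Martin formula, adding a deterministic drift $\beta(t)$ to $\sqrt D\,W$ changes its law in total variation by at most
$$
\tfrac12\Big(D^{-1}\int\beta^2dt\Big)^{1/2}.\tag{4}
$$

The difference $Q=X-v$ decays at rate $\nu$ and increases by $g$ at each spike. If $t'$ is the last spike before $t$, or $0$ if there is none, then

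$$
0\le Q(t)\le|X(t')|e^{-\nu(t-t')}.
$$

In particular, a spike requires $X\ge1$. For $a\le2$, summing over blocks of length $1/\nu$ gives $\sup_{t'\le t}|X(t')|e^{-\nu(t-t')}=O_P(1)$. Hence, for deterministic $t_*$,

$$
Q(t)\le O_P(1)\,e^{-\nu(t-t_*)}\quad\text{if there is no spike in }(t_*,t].\tag{5}
$$

### B. Probability distribution of a sensor's spike

Let $x+\sigma Y$ be the continuation of the sensor's potential from the beginning of a cycle, with further resets switched off. Then $Y\le U$.

**Lemma 1.** *For a subthreshold sensor and any $g\in(0,1]$:*

*(i) The probability that $X\ge1$ somewhere in a cycle outside its window is at most $CK^{-3}$, with $C$ independent of $K$.*

*(ii) Given the past at the beginning of the cycle, the law of $Y$ from $u=-K$ onward differs from that of $U$ by $o_P(1)$ in total variation.*

*Proof.* Throughout the cycle, $1-x\ge\sigma u^2/\pi^2$. On $l\le|u|\le l+1$, reaching the threshold therefore requires $\sup U\ge l^2/\pi^2$. This has probability at most $Cl^{-4}$, and summation gives (i).

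Let $s$ be the beginning of the cycle. Part (i) for the preceding cycle, together with (5) and $\lambda\to0$, gives $Q(s)=O_P(e^{-\nu T/2})$. The conditional law of $Y$ at $u=-K$ is Gaussian, with variance $1-o(1)$ and mean

$$
\big(U(s)-Q(s)/\sigma\big)e^{-\nu T/2+K\lambda}=O_P\big(e^{-\nu T/2}+e^{-\nu T}/\sigma\big)=o_P(1).
$$

Since $Y$ and $U$ have the same transition law, (ii) follows. ∎

**Lemma 2.** *Take a subthreshold sensor with $g=1$. Given the past at the beginning of a cycle, the law of its spikes in that cycle is within $o_P(1)$, in total variation, of the following law. With probability $P(Z\le\alpha)$ there is no spike. Otherwise there is exactly one, and its coordinate $u$ has density*

$$
f_\alpha(u)=\frac{|u|\,\varphi(\alpha+u^2/2)}{P(Z>\alpha)},\qquad u<0.\tag{6}
$$

*Proof.* By Lemma 1(ii) we may take $z=Y(-K)$ to be standard normal. The threshold is reached when $Y$ meets

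$$
b(u)=\frac{1-a\cos(\sqrt\sigma\,u)}{\sigma}=\alpha+\frac{u^2}2+O(\sigma),\tag{7}
$$

where the error bound holds in $C^2[-K,K]$. Set $\kappa=\sqrt{2\lambda}$ and $s=(e^{2\lambda(u+K)}-1)/(2\lambda)$. Then $e^{\lambda(u+K)}Y(u)=z+\kappa\widetilde W(s)$ for a Wiener process $\widetilde W$. The boundary becomes $H(s)=e^{\lambda(u+K)}b(u)$. It tends in $C^2$ to $\alpha+(s-K)^2/2$, so it is convex for small $\sigma$.

We use the classical comparison with tangents [10]. The line through the boundary points at $s$ and $s+h$ lies below $H$ before $s$, and above $H$ on $[s,s+h]$. A path that starts below this line and first meets it in $(s,s+h]$ also first meets $H$ in that interval. Let $h\to0$ and apply (3). The first-passage law dominates the density

$$
\frac{\big(H(s)-sH'(s)-z\big)_+}{\kappa s^{3/2}}\;\varphi\Big(\frac{H(s)-z}{\kappa\sqrt s}\Big).
$$

Integrating against $\varphi(z)$, with $z=H(s)-\kappa\sqrt s\,r$, gives

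$$
\int\big(\kappa r/\sqrt s-H'(s)\big)_+\,\varphi(r)\,\varphi\big(H(s)-\kappa\sqrt s\,r\big)\,dr .
$$

Return to the coordinate $u$, using $ds/du\to1$. By Fatou's lemma, the lower limit of this density is at least $|u|\varphi(\alpha+u^2/2)$ for $-K<u<0$. Also, $Y$ is asymptotically constant on the window, so the probability of no passage is at least $P(Z<\alpha)-o(1)$.

These two lower bounds have total mass $1-P(Z>\alpha+K^2/2)$. They therefore determine the first-passage law up to an error $P(Z>\alpha+K^2/2)+o(1)$ in total variation.

After a spike, $Q\ge e^{-2K\lambda}\ge1/2$ for the rest of the window, whereas $X\le1+o_P(1)$. A second spike in the window thus has probability $o(1)$. Lemma 1(i) controls the rest of the cycle. Let $\sigma\to0$ and then $K\to\infty$. ∎

By repeated conditioning, any fixed number of consecutive cycles may be replaced, with error $o(1)$, by independent cycles with this law, independent also of the earlier past.

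### C. Spikes of the interneuron

The next lemma applies to general inputs, so that we can use it for the improved circuits too.

**Lemma 3.** *Let the two input trains be independent of each other and of $W$. Suppose there are $c_i'\to0$, $\varepsilon\to0$ and a fixed $p>0$ such that, in each cycle, train $i$ has a spike with probability at least $p$, has more than one with probability $o(1)$, and has all its spikes within $O_P(\varepsilon)$ of $c_i'+T_i\mathbb Z$. Then the output rate is bounded below and spontaneous spikes have vanishing rate. If $m\varepsilon\to0$, the output is locked.*

*Proof.* Choose $0<\Delta<T_2/8$ and $0<\eta<1$ with $(k_1+k_2)e^{-2\mu\Delta}>1+2\eta$. The residues of $jT_2$ modulo $T_1$ run uniformly through the multiples of $T_{\min}$. A fraction at least $\Delta/T_1$ of them lie in $[0,\Delta]$. For each such $j$, put $t=jT_2+\Delta/2$. With probability at least $p^2-o(1)$, both trains have a spike in $[t-2\Delta,t]$.

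Suppose that these spikes occur and that there is no output in $[t-L_0,t]$, where $L_0=T_{ref}+2\Delta+\mu^{-1}\ln(1/\eta)$. Both inputs are then accepted, and the last reset contributes at least $-\eta$ to $v(t)$. The noise accumulated since that reset is at most

$$
2\sqrt D\,\sup_{s\le t}e^{-\mu(t-s)}|\zeta(s)|=o_P(1),\qquad \zeta(t)=\int_0^te^{-\mu(t-r)}dW(r).
$$

Outside an event of probability $o(1)$ we get $v(t)>1$, a contradiction. This bounds the rate from below.

Now fix $L>T_{ref}$. Intervals longer than $L$ have rate at most $1/L$. Output spikes are at least $T_{ref}$ apart. Hence, after discarding a vanishing rate of intervals, we may assume that an interval beginning at $s$ meets at most $C_L$ inputs in $[s,s+L]$.

Condition on the inputs and on $W$ up to $s$. The continuation $w$ of the potential without a threshold is Gaussian, with variance of order $D$ on $[s+T_{ref},s+L]$. With probability $1-O(D^{1/4})$, no input leaves $w$ in $[1-D^{3/4},1)$, and $w(s+T_{ref})<1-D^{3/4}$.

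Starting below $1-D^{3/4}$, the potential can reach $1$ without an input at a time $r\le L$ later only if

$$
M_r:=\sqrt D\int_0^re^{\mu q}\,dW(q)\ge D^{3/4}+\mu r .
$$

Since $\langle M\rangle_r\le De^{2\mu L}r$, the exponential martingale inequality bounds this probability by $\exp(-2\mu e^{-2\mu L}D^{-1/4})$. There are at most $C_L+1$ starting times to consider. The spontaneous rate is therefore at most $1/L+o(1)$, and $L$ is arbitrary.

All other output spikes coincide with input spikes, which gives the last assertion. ∎

### D. The boundary between sharp and blurred accords

Write $\chi_\alpha(y)=\int e^{\mathrm iyu}f_\alpha(u)\,du$. Let $p_{ij}$ be the fraction of output intervals that begin at a spike of sensor $i$ and end at a spike of sensor $j$.

**Theorem 1.** *Under presuppositions 1–3, consider system (1) with subthreshold sensors and $g=1$.*

*(i) If $m\sqrt\sigma\to0$, the output is locked and the ISID is sharp.*

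*(ii) If $m\sqrt\sigma\to\infty$, the ISID is blurred.*

*(iii) Suppose $n\sqrt\sigma\to y_1$ and $m\sqrt\sigma\to y_2$, both finite and positive. If $T_{ref},k_1,k_2$ avoid a countable set determined by $\mu$, $\Omega_2$ and $y_2/y_1$, then*

$$
V_\ell=\sum_{i,j=1}^2p_{ij}\,\overline{z_i}\,z_j+o(1),\qquad z_i=e^{\mathrm i\ell\omega c_i}\chi_{\alpha_i}(\ell y_i).\tag{8}
$$

*Proof of (i).* By Lemma 2, we can apply Lemma 3 with $c_i'=c_i$ and $\varepsilon=\sqrt\sigma$. This proves (i). It also shows, for every $m$, that any class of intervals of vanishing rate can be discarded from $V_\ell$.

*Proof of (ii).* We estimate the contribution of intervals ended by a given cycle of sensor $i$. By Lemma 2, its spike may be taken independent of that sensor's earlier past, of the other sensor, and of $W$. Spikes outside the window $I=[t_0,t_0+|I|]$ give an error that vanishes as $K\to\infty$.

Run the interneuron with this spike omitted, and let $s$ be its last output before $t_0$. We may assume $s\ge t_0-L$, at a cost of $1/L+o(1)$ in rate. Write the continuation from $s$ without a threshold as $d_s+G_s$, where

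$$
G_s(t)=\sqrt D\int_s^te^{-\mu(t-r)}dW(r)
$$

and $d_s$ contains the reset and the accepted inputs. Because $|I|<T_{ref}$, a spike inserted at $t\in I$ triggers an output exactly when $t$ belongs to

$$
\mathcal E=\{t\in I:\ t\ge s+T_{ref},\ \text{no output in }[t_0,t),\ d_s(t)+G_s(t)\ge1-k_i\}.
$$

The completed interval then has length $t-s$.

Define $\mathcal E'$ by replacing $G_s(t)$ with $G_s(t_0)$. Both sets are empty if $s>t_0-T_{ref}/2$. Consider in turn the at most $1+L/T_{ref}$ output times $s\in[t_0-L,t_0-T_{ref}/2]$. For each, condition on the inputs and on $W$ up to that time. Then $G_s(t_0)$ has density at most $C/\sqrt D$, and $G_s(t)-G_s(t_0)$ has standard deviation $O(\sqrt{D|I|})$.

The two threshold conditions can differ only if this increment exceeds $\sqrt D\,|I|^{1/4}$ in modulus, or if $d_s(t)+G_s(t_0)$ is within that distance of $1-k_i$. Consequently

$$
P(t\in\mathcal E\,\triangle\,\mathcal E')\le C_L|I|^{1/4}=o(1)\qquad\text{uniformly in }t\in I .
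$$

With probability $1-o(1)$, the other sensor has at most one spike in $I$. On each side of that spike, $d_s$ is a multiple of $e^{-\mu t}$ and so is monotone. Thus $\mathcal E'$ is a union of at most two intervals. Since $f_{\alpha_i}$ has bounded variation, integration by parts in the coordinate $u$ gives

$$
\Big|\int_{\mathcal E'}e^{\mathrm i\ell\omega(t-s)}f_{\alpha_i}(u)\,du\Big|\le\frac{C\,\Omega_i}{|\ell|\omega\sqrt\sigma}\le\frac{C}{n\sqrt\sigma}\longrightarrow0 .
$$

Sum over cycles, let $\sigma\to0$, and then let $K,L\to\infty$.

*Proof of (iii).* The periods tend to $T_1^*=T_2y_1/y_2$ and $T_2^*=T_2$. For $i=1,2$, we require that $T_{ref}$ is not a multiple of $T_i^*$ and that

$$
k_i\sum_{l\in S}e^{-\mu lT_i^*}\notin\{1\}\cup\{1+e^{-\mu l'T_i^*}:l'=1,2,\dots\}\tag{9}
$$

for every finite $S\subset\{0,1,\dots\}$ containing $0$. This excludes countably many values.

Fix $L\ge1$ and $\eta>0$. Call a crest $c$ *regular* if the crests of both sensors in $[c-2L,c+2L]$ satisfy two conditions. First, their mutual distances differ from $0$ and from $T_{ref}$ by more than $\eta$. Second, all numbers

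$$
-e^{-\mu(r'-r)}+\sum_{q\in S}k(q)\,e^{-\mu(r'-q)}\tag{10}
$$

differ from $1$ by more than $\eta$. Here $r<r'$ are crests, $S$ is a set of crests in $(r,r']$ containing $r'$, and $k(q)$ is the coupling of the sensor to which $q$ belongs.

The configuration around $c$ depends only on the offset $\theta$ of the other sensor's crests. At the limiting periods, (10) has the form $\beta+\gamma e^{\pm\mu\theta}$, and $\beta\ne1$ by (9). Thus only finitely many offsets make a number (10) equal to $1$, or a distance equal to $0$ or $T_{ref}$. The actual offsets run uniformly through a grid of step $T_{\min}\to0$. By compactness, the fraction of irregular crests vanishes as $\sigma\to0$ and then $\eta\to0$.

Around a regular crest $c$, replace the cycles by the independent ones of Lemma 2. Give each cycle a firing indicator and an independent coordinate with density (6). For a crest $c'\in(c,c+L]$, let $B$ be the event that the cycles of $c$ and $c'$ trigger consecutive outputs. Draw their two coordinates $u,u'$ afresh, keep everything else, and let $B^*$ be the corresponding event in this second run. The two runs have the same law, and $B^*$ is independent of the original $(u,u')$.

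With probability $1-o(1)$, on average over $c$, the following hold on $[c-2L,c+2L]$ in both runs:

* every input lies within $\sigma^{1/4}$ of its crest;
* no output is spontaneous;
* the noise accumulated since any reset in this stretch is less than $\eta/2$ in modulus.

The runs agree before $c-\sigma^{1/4}$. Suppose their last output before this time is later than $c-3L/2$. By regularity and induction over the subsequent crests, they accept the same inputs and fire in the same cycles. So $B$ and $B^*$ agree. In the remaining case, either event implies that cycle $c$ ends an interval longer than $L$ in the corresponding run.

For each $c$ and each run, at most one $c'$ can occur. Hence $\sum_{c,c'}P(B\triangle B^*)$ is at most $2/L+o(1)$ per unit time. If $c,c'$ belong to sensors $i,j$, and $t,t'$ are the times with coordinates $u,u'$, independence gives

$$
\mathbb E\big[1_{B^*}e^{\mathrm i\ell\omega(t'-t)}\big]=P(B)\,\overline{z_i}\,z_j+o(1).
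$$

Sum over $c,c'$ and divide by the expected number of outputs. Letting $\sigma\to0$, then $\eta\to0$, then $L\to\infty$ proves (8). ∎

### E. Example: the accords $(n+1)/n$

This family contains the fifth, the fourth and both thirds. Take $\alpha_1=\alpha_2=\alpha$ and $n\sqrt\sigma\to y\in(0,\infty)$. We have $c_1-c_2=O(|\Omega_1-\Omega_2|/\nu^3)$ and $\omega|\Omega_1-\Omega_2|=O(1)$. Under the genericity condition, (8) therefore becomes

$$
V_\ell\longrightarrow|\chi_\alpha(\ell y)|^2 .
$$

This crossover does not depend on the interneuron. Integration by parts in (6) shows that

$$
|\chi_\alpha(y)|^2\sim\Big(\frac{\varphi(\alpha)}{P(Z>\alpha)}\Big)^2y^{-4}\qquad(y\to\infty).
$$

The limiting peaks thus fade according to a power law, much more slowly than they would with Gaussian jitter.

## IV. Limits of improvement

### A. Readouts with bounded memory

We now replace the interneuron by an arbitrary device. A **readout** of given data is a random spike train with two properties:

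* It has at most $M$ spikes in any unit interval.
* For $t\ge L$, the conditional law of its spikes in $[t,t+1)$, given the data, is a function of the data on $[t-L,t+1]$. With times measured from $t$, this function does not depend on $t$.

The bounds $L,M$ are independent of $\sigma$. The rule itself may depend on $\sigma$, $m$, $n$ and all other parameters.

**Theorem 2.** *Assume (2), and consider the following data and scales.*

*(a) The spikes of two subthreshold sensors with $g=1$, and $m_*=\sigma^{-1/2}$.*

*(b) The spikes of two subthreshold sensors with freely chosen $g=g(\sigma)\in(0,1]$, and $m_*=\sigma^{-3/4}\nu^{-1/2}$.*

*(c) The increments of the currents $I_1,I_2$, with $1/2\le a_i\le2$, and $m_*=\sigma^{-1}\nu^{1/2}$.*

*In each case a locked readout exists if $m/m_*\to0$, and none exists if $m/m_*\to\infty$. In (b), existence holds with $g=\sigma$ and nonexistence holds for every choice of $g$.*

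*Proof of nonexistence.* Fix $\ell\ge1$ and put $h=\pi/(\ell\omega)=O(1/m)$. We show below that moving the observation interval by $h$ changes the law of the data by $o(1)$ in total variation, uniformly for large $t$.

Granting this, let $S(t)=\mathbb E\sum e^{\mathrm i\ell\omega t_l}$, summed over the readout's spikes $t_l\in[t,t+1)$. Then $S(t+h)=-S(t)+o(1)$. The averages of $S(t)$ and $S(t+h)$ over integer $t$ differ only by boundary terms, so both are $o(1)$. If the rate is bounded below, the spike times become uniform modulo $T_{\min}$. This excludes locking.

In case (a), apply Lemma 2 to the cycles covering both observation intervals. The shift translates each density (6) by $\Omega h/\sqrt\sigma\to0$, and translation is continuous in $L^1$.

In case (c), the shift changes the drift of each current by $O(A_ih)$. The square of (4) is $O(A_i^2h^2/D)=O(\nu h^2/\sigma^2)=O(m_*^2/m^2)$.

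In case (b), we again have $h=o(\sqrt\sigma)$, because $m\sqrt\sigma=(m/m_*)(\nu^2\sigma)^{-1/4}$. Cover both observation intervals by a fixed number $J$ of cycles. Let $x+\sigma Y$ be the continuation from the beginning of the first one. From then on, the sensor's potential is

$$
x+\sigma Y-g\sum_le^{-\nu(t-t_l)},
$$

where the sum runs over the spikes fired since that beginning.

By Lemma 1(i), except with probability $CJK^{-3}$, both $x+\sigma Y$ and its shift by $h$ stay below $1$ outside the windows. In each case the spikes are then determined, by the same rule, from the restriction of the continuation to the windows. By Lemma 1(ii) and stationarity of $U$, it remains to compare $x+\sigma U$ with $x(\cdot+h)+\sigma U$ on those windows.

There the difference $\psi=x(\cdot+h)-x$ satisfies $|\psi|\le C_Kh\sqrt\sigma$ and $|\psi'|\le Ch$. Extend $\psi$ linearly to zero over a time $1/\nu$ on both sides of each window. Adding $\psi$ to $\sigma U$ amounts to adding the drift $\psi'+\nu\psi$ to the driving noise, and

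$$
\frac1D\int(\psi'+\nu\psi)^2dt\le C_{J,K}\,\frac{h^2\big(\sqrt\sigma+\nu^2\sigma^{3/2}+\nu\sigma\big)}{\nu\sigma^2}\le\frac{C'_{J,K}\,h^2}{\nu\sigma^{3/2}}=O\Big(\frac{m_*^2}{m^2}\Big).
$$

Apply (4) to each sensor, let $\sigma\to0$, and then let $K\to\infty$. ∎

### B. The decoding algorithms

*Proof of existence in Theorem 2.* For each tone we construct a readout whose rate is bounded below and whose spikes lie within $O_P(1/m_*)$ of a translate of $T\mathbb Z$. Merging the two trains gives a locked readout when $m/m_*\to0$.

In case (a), retain each sensor spike that follows a silence of at least $T/2$. Lemma 2 gives the required rate and accuracy.

In case (c), form the matched filter

$$
F(t)=\int_{t-T}^t\cos\Omega(t-s)\,dI(s)=\tfrac12AT\cos\Omega t+\sqrt D\,G(t).
$$

The process $G$ is continuous, and its supremum in modulus over two periods is $O_P(1)$. Emit a spike at each zero of $F$ that follows a quarter period of negative values. With probability tending to one there is exactly one such spike per cycle. It lies within $O_P(\sqrt D/A)=O_P(\sigma/\sqrt\nu)$ of an upward zero of $\cos\Omega t$.

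In case (b), take $g=\sigma$, so that the sensor can fire several times near a crest. As in time encoding [11], each spike gives an equation for the input. Two such equations eliminate the nearly constant value of the noise. We attach to each sensor a **relay** that works as follows.

1. Record a spike $t_1$ that follows a silence of at least $T/2$, and record the next spike $t_2$.
2. Compute
$$
\hat t=\frac{t_1+t_2}2+\frac{\sigma}{\Omega^2(t_2-t_1)}.\tag{11}
$$
3. Emit a spike at $\hat t$ if $t_2\le\hat t\le t_1+T/4$.

The relay is causal, has memory at most $T$, and emits spikes at least $T/4$ apart.

Except with probability $CK^{-3}$, the sensor spikes of a cycle and its neighbours lie in their windows. An emission then uses the first two spikes of one window. Their coordinates satisfy

$$
Y(u_1)=b(u_1),\qquad Y(u_2)=b(u_2)+e^{-\lambda(u_2-u_1)}.
$$

The oscillation of $Y$ on the window is $O_P(\sqrt\lambda)$. Subtracting and using (7), we obtain

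$$
\tfrac12(u_1^2-u_2^2)=1+O_P(\sqrt\lambda).
$$

Since $|u_1+u_2|\le2K$, this also gives $u_2-u_1\ge1/(2K)$ outside an event of probability $o(1)$. The coordinate of (11) is therefore

$$
\hat u=\frac{1-\tfrac12(u_1^2-u_2^2)}{u_2-u_1}=O_P(\sqrt\lambda).
$$

As $K$ is arbitrary, $\hat t-c=O_P(\sqrt{\sigma\lambda})=O_P(\sigma^{3/4}\nu^{1/2})$.

Finally, suppose $z=Y(-K)\in(\alpha+2,\alpha+3)$. Apart from the exceptional events already counted, two spikes occur and $u_2=-\sqrt{2(z-\alpha-1)}+o_P(1)$. Thus $u_2<\hat u$, and the relay emits. Its probability of emission per cycle is at least $P(\alpha+2<Z<\alpha+3)-o(1)$. ∎

### C. Improved circuits with the original interneuron

**Theorem 3.** *Under presuppositions 1 and 2, the output of the interneuron is locked, and its ISID is sharp, in each of the following cases.*

*(i) The sensors are subthreshold with $g=\sigma$, each feeds the interneuron through the relay (11), and $m\sigma^{3/4}\nu^{1/2}\to0$.*

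*(ii) The system is (1) with $g=1$ and $a_1=a_2=1+\nu^{-2}$, and $m\sigma\nu\to0$.*

*Proof.* Part (i) follows from the relay estimates and Lemma 3.

For (ii), the function $x$ crosses the threshold upward at $c-r_0$, where $r_0=\Omega^{-1}\arccos(1/a)\asymp1/\nu$. For $r_0\le r\le T/2$,

$$
1-x(c\pm r)=2a\sin\frac{\Omega(r+r_0)}2\,\sin\frac{\Omega(r-r_0)}2\ge\frac{r-r_0}{C\nu}.
$$

Divide this range into blocks of length $\sigma\nu=o(1/\nu)$. On the $l$th block, $X\ge1$ requires $\sup U\ge l/C$, which has probability $O(l^{-2})$. Except with probability $C/K$, all spikes of the cycle therefore lie in

$$
|t-c|\le r_0+K\sigma\nu=O(1/\nu).\tag{12}
$$

The same holds for the preceding cycle. By (5), $Q=O_P(e^{-\nu T})=o_P(\sigma)$ on the interval (12) until its first spike.

At time $c-r_0+K\sigma\nu$ we have $x-1\ge K\sigma/C$. The sensor has therefore fired by then, except with a further probability $C/K^2+o(1)$. After this spike, $Q$ stays above a positive constant throughout (12), while $X\le1+o_P(1)$. A second spike there has probability $o(1)$.

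Thus, with probability tending to one, each cycle has exactly one spike, at time $c-r_0+O_P(\sigma\nu)$. Apply Lemma 3 with $\varepsilon=\sigma\nu$. ∎

The range $m\ll(\sigma\nu)^{-1}$ in (ii) is within a factor $\nu^{3/2}$ of the optimum in Theorem 2(c).

## V. Hypotheses of consonance and dissonance

In [1], blurring is related to Helmholtz's theory [12] through the smallness of $T_{\min}$. Theorem 1 identifies the quantity with which $T_{\min}$ must be compared. It is of order $\sqrt\sigma$, much larger than the noise amplitude $\sigma$, because a subthreshold sensor fires where its input is almost flat.

The long pattern hypothesis of Boomsliter and Creel [13] associates dissonance with a long common period. In [1] this period is linked to the $m+n-1$ states of the interneuron. Our results show that these quantities do not determine blurring, even at a given noise level. Choose

$$
\sigma^{-1/2}\ll m\ll(\sigma\nu)^{-1},
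$$

which (2) permits. The accord is blurred at the subthreshold amplitudes by Theorem 1(ii). By Theorem 3(ii), it becomes sharp when the amplitudes are increased by the vanishing fraction $O(\nu^{-2})$. The noise, the common period and the number $m+n-1$ are unchanged. In this model, the boundary between the two kinds of accord depends strongly on the operating point of the sensors.

## VI. Discussion and conclusions

In the regime (2), the sharp distributions found in [1] persist up to $m$ of order $\sigma^{-1/2}$ and no further. No other fixed admissible choice of interneuron parameters changes this order, and no readout with bounded memory can lock beyond it. The loss occurs in the sensors: a single spike cannot separate a displacement of the crest from a fluctuation of the potential. A second spike can, and two spikes already attain the best order available from subthreshold sensors with any reset in $[0,1)$. For logarithmic $\nu$, the exponent of $1/D$ rises from $1/4$ to $3/8$, and then to $1/2$ once the input crosses the threshold.

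The values $\nu=1$, $D=1.6\cdot10^{-3}$, $\Omega=0.6$, $A=1.165$ used in [1] give $\sigma\approx0.028$, $\alpha\approx0.036$, $\lambda^2\approx0.08$ and $e^{-\nu T}/\sigma\approx10^{-3}$. The scale $\sigma^{-1/2}\approx6$ lies between the numerators of the consonant ratio $3/2$ and the dissonant ratio $45/32$. This agreement is only indicative, since the theorems are asymptotic and give no error bounds at a particular noise level.

We have not treated the limit $D\to0$ at fixed $\nu$, in which a subthreshold sensor reset to zero needs a growing number of periods to recover. Theorem 2 also assumes one input channel per tone and bounded memory. Growing populations of sensors, and readouts that average over a growing number of periods, lie outside it.

## References

[1] Yu. V. Ushakov, A. A. Dubkov and B. Spagnolo, *The spike train statistics for consonant and dissonant musical accords*, arXiv:0911.5243; Phys. Rev. E **81**, 041911 (2010).

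[2] Yu. V. Ushakov, A. A. Dubkov and B. Spagnolo, Phys. Rev. Lett. **107**, 108103 (2011).

[3] H. E. Plesser and T. Geisel, Phys. Rev. E **59**, 7008 (1999).

[4] M. Schindler, P. Talkner and P. Hänggi, Phys. Rev. Lett. **93**, 048102 (2004).

[5] J. E. Rubin, J. Signerska-Rynkowska and J. Touboul, *Dynamic threshold curves and response precision in forced excitable systems*, arXiv:2510.17837.

[6] P. Baxendale and J. Mayberry, *A spectral analysis of the sequence of firing phases in stochastic integrate-and-fire oscillators*, arXiv:0907.3700.

[7] A. B. Nordmark, J. Sound Vib. **145**, 279 (1991).

[8] S. Hait, *Is the linear threshold good enough? A scale-free parameter and adequacy test for curvature-induced threshold displacement*, arXiv:2609.11091.

[9] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. (Springer, 1991).

[10] H. R. Lerche, *Boundary Crossing of Brownian Motion* (Springer, 1986).

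[11] A. A. Lazar and L. T. Tóth, IEEE Trans. Circuits Syst. I **51**, 2060 (2004).

[12] H. L. F. Helmholtz, *On the Sensations of Tone* (Dover, 1954).

[13] P. Boomsliter and W. Creel, J. Music Theory **5**, 2 (1961).
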